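# Anticorrelated Batch Selection Can Steer SGD to Any Minimum of a Deep Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anticorrelated perturbations bias gradient descent towards flat minima. It has been suggested that a similar effect could be obtained without injecting noise, by anticorrelating the batches of stochastic gradient descent (SGD). So far, the effect of the batch order on the learned model has been understood only through local expansions and experiments. We determine its full extent for tanh networks of any depth $k$ and any widths. Suppose that the training set contains $d+k+1$ generic inputs in $\mathbb R^d$ that occur with both labels. We prove that the order alone, with every example used equally often, can take small-step SGD from almost any initialization with small outputs arbitrarily close to any minimizer that fits the mean labels. If all inputs occur with both labels, the order can also make SGD follow any prescribed path of regular minima while the training loss stays nearly optimal. The proofs rest on a new property of deep networks: the gradients at $d+k$ inputs generate every direction in parameter space through Lie brackets, however many parameters there are.

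## 1 Introduction

An overparametrized network has a continuum of minimizers, and these can disagree completely on new data. Which one is found depends on the *noise* in the optimizer. Label noise drives SGD to minima with a small Hessian trace (Blanc et al., 2020; Li et al., 2022a). Orvieto et al. (2022) showed that the same regularizer appears when gradient descent is perturbed by the increments $\xi_{n+1}-\xi_n$ of an i.i.d. sequence, a method they named Anti-PGD. The temporal structure of the noise is therefore a design choice that affects generalization.

SGD already has a source of noise whose temporal structure can be chosen freely: the *order* of the examples. Orvieto et al. close by proposing to select batches so that their gradient noise is negatively correlated. Random reshuffling is one such choice, and its regularizing effect vanishes with the step size. One might expect the same of every order that uses all examples equally often. We ask *which minima SGD can be made to find by choosing such an order, with no change to the data, the architecture or the initialization*.

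**Contribution.** For deep tanh networks with a few ambiguous training inputs, the answer is all of them. First, we prove that a balanced order can take SGD to any prescribed minimizer (Thm. 2.1). For a wide network, the order can thus dictate the predictions on any finite test set (Cor. 2.2). Second, when all inputs are ambiguous, we show that orders which are also nearly balanced in every window can follow any path of regular minima (Thm. 3.1). They can reproduce the flattening effect of Anti-PGD, and they can reverse it. Both results come from Thm. 2.3, which shows that the gradient fields of a few inputs satisfy the bracket condition of geometric control. The number of inputs needed does not depend on the widths, and it is optimal up to an additive term equal to the depth.

### 1.1 Related Work

**Anticorrelated noise.** Lucchi et al. (2022) interpolate between independent and anticorrelated perturbations with fractional noise. Shalova et al. (2024) derive limiting flows along the manifold of minima for many kinds of injected noise, including Anti-PGD. We inject nothing and use only the sampling noise.

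**Shuffling.** Epoch-based sampling noise is anticorrelated (Kühn and Rosenow, 2023). Its effect to second order in the step size was computed by Smith et al. (2021) and Beneventano (2023), and it depends on the permutation. Well-chosen permutations speed up optimization (Lu et al., 2022) or cancel the leading order-dependent term (Nguyen et al., 2026). These works do not determine which solutions can be reached.

**Ordering attacks.** Shumailov et al. (2021) showed experimentally that reordering clean data can degrade a model or plant a backdoor. LeDoux (2026) studies the order as a learning signal in its own right. To our knowledge, Thm. 2.1 is the first proof that the order can select an arbitrary minimizer of a deep nonlinear network.

**Conservation laws.** Gradient flow on linear and ReLU networks conserves the balance between layers (Du et al., 2018). If the gradient fields commute, training reduces to mirror descent (Li et al., 2022b). Closest to our analysis, Marcotte et al. (2023) count conservation laws through the Lie algebra generated by the gradient fields, and we take this viewpoint from them. They study laws valid for *all* data sets and determine them for shallow linear and ReLU networks. We treat a *fixed* set of inputs, whose gradients span only a small subspace, at arbitrary depth.

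**Control and identifiability.** We use the Chow–Rashevskii theorem (see Agrachev et al., 2019). Separating identical particles by powers of their speeds is an idea from ensemble control (Li and Khaneja, 2009; Agrachev et al., 2016). Cuchiero et al. (2020) use brackets to prove interpolation results in which the weights are the controls, whereas here the weights are the state. Lemma B.2 is an infinitesimal form of the identifiability of tanh networks (Sussmann, 1992; Fefferman, 1994).

## 2 Finding Any Minimum by Anticorrelated Batches

**Problem setting.** We consider the network
$$h^0=x\in\mathbb R^d,\qquad h^l=\tanh(W^lh^{l-1}+b^l)\quad(1\le l<k),\qquad f_w(x)=a^\top h^{k-1}+c .$$
The depth $k$, the input dimension $d$ and all hidden widths are at least $2$. All weights and biases are trained, and they form the vector $w\in\mathbb R^D$. For a vector $v$ we write $\bar v=(v,1)$.

The training set $\{(x^{(i)},y^{(i)})\}_{i=1}^M$ has labels $\pm1$ and may contain repeated entries. The loss is $L=\frac1M\sum_iL^{(i)}$, where $L^{(i)}$ is the square loss $\frac12(f_w-y)^2$ or the logistic loss $\log(1+e^{-2yf_w})$ of example $i$. Put $\hat y_w=f_w$ in the first case and $\hat y_w=\tanh f_w$ in the second. Then
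$$-\nabla L^{(i)}(w)=\big(y^{(i)}-\hat y_w(x^{(i)})\big)\,X_{x^{(i)}}(w),\qquad X_x(w):=\nabla_wf_w(x).\tag{1}$$

An input is *ambiguous* if it occurs with both labels. Such inputs arise from repeated annotation, or from a context with two possible continuations. Let $x_1,\dots,x_m$ be the ambiguous inputs, let $\mu_j\in(-1,1)$ be their mean labels, and put $X_j=X_{x_j}$. All other examples are called *clean*.

**Standing assumption.** At least $d+k+1$ of the ambiguous inputs are drawn independently from a density on $\mathbb R^d$. The rest of the training set is arbitrary. Our results hold almost surely over this draw.

**Anticorrelated batches.** SGD with the order $(i_n)$ is
$$w_{n+1}=w_n-\eta\nabla L^{(i_n)}(w_n).$$
We call the order *$N$-balanced* if it consists of blocks of $NM$ steps, each containing every example exactly $N$ times. Let $\xi_n^i$ be the number of uses of example $i$ before step $n$, minus $n/M$. Then
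$$w_{n+1}=w_n-\eta\nabla L(w_n)-\eta\sum_i(\xi^i_{n+1}-\xi^i_n)\,\nabla L^{(i)}(w_n),\qquad |\xi_n^i|\le N .$$
As in Anti-PGD, the perturbations are driven by the increments of a sequence that does not accumulate. We call $T=\eta NM$ the *duration* of a block.

### 2.1 Steering by the Order

Let $U=\{w:|\hat y_w(x_j)|<1\text{ for all }j\le m\}$. For the logistic loss, $U=\mathbb R^D$. For the square loss, $U$ contains every initialization with small outputs.

**Theorem 2.1 (Any target).** *The following holds for almost every $w_0\in U$. Let $w^*\in U$ be a local minimizer of the total loss of the clean examples, or any point of $U$ if there are no clean examples. For every $\epsilon>0$ there is a $T_0$ with the following property. For every $T\ge T_0$ and all sufficiently large $N$, there is an order that uses every example exactly $N$ times and for which SGD with $\eta=T/(NM)$ satisfies*
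$$\|w_{NM}-w^*\|\le\epsilon .$$

If the network can match the mean label at every training input, then every global minimizer of $L$ is an admissible target. For a proof, see Appendix C.

**Corollary 2.2 (Any predictions).** *Use the square loss. Fix $Q$ distinct test inputs outside the training set and any $Q$ real values. Suppose that the last hidden layer has at least $M+Q$ units. For almost every $w_0\in U$ and every $\epsilon>0$, some step size and some balanced order lead SGD to a network whose training loss is within $\epsilon$ of the minimum and whose test predictions are within $\epsilon$ of the given values.*

The same examples, used the same number of times, can therefore give perfect test accuracy or zero test accuracy. The words "almost every" cannot be dropped, since two identical neurons remain identical under every order (cf. Chen et al., 2023).

### 2.2 Connection with Conservation Laws

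By (1), the two labels of an ambiguous input move $w\in U$ along $+X_j$ and $-X_j$. These are only $m$ directions out of $D$. However, following $X_i$, $X_j$, $-X_i$, $-X_j$ for time $s$ each moves $w$ by $s^2[X_i,X_j]+O(s^3)$, where
$$[X,Y]=(DY)X-(DX)Y$$
is the Lie bracket. Nested loops produce iterated brackets. The question is whether these fill the parameter space, or whether some quantity is conserved.

**Theorem 2.3 (A few inputs generate all directions).** *For inputs $x_1,\dots,x_m$, let $Z$ be the set of $w$ at which $X_1,\dots,X_m$ and their iterated brackets fail to span $\mathbb R^D$.*

1. *If $m\ge d+k$ and any $d+1$ of the vectors $\bar x_j$ are linearly independent, then $Z$ is a closed null set.*
2. *If $m\ge d+k+1$, then for almost every $(x_1,\dots,x_m)$ the set $Z$ has codimension at least two. In particular, its complement is connected.*

For a proof, see Appendix B. Part 1 implies that no non-constant $C^1$ function of $w$ is conserved by all the $X_j$. Part 2 rules out invariant walls between regions of parameter space. At least $d+1$ inputs are needed for either statement, because each row of $(W^1,b^1)$ moves within the span of the $\bar x_j$. From now on, $Z$ refers to the ambiguous inputs.

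### 2.3 Comparison with a Linear Hidden Unit

For $f=v\,u^\top x$, the model behind the widening valley of Orvieto et al. (2022), we have $X_j=(vx_j,\ u^\top x_j)$ and
$$[X_i,X_j]=\big((u^\top x_i)x_j-(u^\top x_j)x_i,\ 0\big).$$
A loop through two inputs thus rotates $u$. All these fields conserve $\|u\|^2-v^2$, so this model cannot be steered freely by their flows. Thm. 2.3 says that no such obstruction survives in a tanh network.

## 3 Motion in Valleys of Minima

The order in Thm. 2.1 may pass through regions of high loss, and it is balanced only over the whole run. We now show that near the minima, both features can be avoided.

### 3.1 The Valley

In this section every training input is ambiguous, as in training with label noise. Let
$$\Gamma=\{w:\ \hat y_w(x_j)=\mu_j\text{ for all }j,\ \ X_1(w),\dots,X_m(w)\text{ are linearly independent}\}.$$
This is the set of regular global minimizers. It is an analytic manifold of dimension $D-m$, and gradient descent does not move on it.

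### 3.2 Theoretical Analysis

**Theorem 3.1 (Any path).** *The set $\Gamma\cap Z$ has codimension at least two in $\Gamma$. Let $\gamma:[0,1]\to\Gamma$ be a continuous path with $\gamma(0)\notin Z$, and let $T,\epsilon>0$ be arbitrary. For all sufficiently large $E$, and then all sufficiently large $N$, there is an $N$-balanced order of $E$ blocks with the following properties.*

1. ***SGD follows the path.*** *With $w_0=\gamma(0)$ and $\eta=T/(NM)$, we have $\big\|w_n-\gamma\big(\tfrac n{ENM}\big)\big\|\le\epsilon$ for all $n\le ENM$.*
2. ***Every window is nearly balanced.*** *In any $n$ consecutive steps, the number of uses of each example differs from $n/M$ by at most $\epsilon n+2M$.*

For a proof, see Appendix D. By the first property, the training loss can be kept arbitrarily close to its minimum throughout.

### 3.3 Comparison with Label Noise and Anti-PGD

In their small-step limits, label noise and Anti-PGD follow the gradient flow of $\operatorname{Tr}\nabla^2L$ on $\Gamma$ (Li et al., 2022a; Shalova et al., 2024). Taking $\gamma$ to be a segment of this flow shows that batch selection can reproduce their effect. It does so in $O(1/\eta)$ steps, with a constant that depends on $\gamma$ and $\epsilon$, whereas label noise needs order $1/\eta^2$ steps. But $\gamma$ may equally well run this flow backwards, follow another regularizer, or form a loop. Anticorrelation of the batches, taken alone, thus implies no preference for flat minima.

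## 4 Conclusion and Future Work

We proved that the order of the examples can select any minimum of a deep tanh network, and any route along its regular minima. The number of ambiguous inputs needed is about the input dimension plus the depth. A theory of implicit bias for such problems must therefore use more about the order than the frequencies of the examples.

Our results are existence statements with small step sizes. We do not bound the length of the order, which may grow very fast with the size of the network. The blocks contain of order $1/\eta$ steps, and it is open how much control remains with single epochs ($N=1$). Our mechanism also needs conflicting labels, since no order moves a network that fits every example exactly. Finally, the proof of Thm. 2.3 uses the form of tanh. Extending it to other smooth activations, and to ReLU networks modulo their conservation laws, is a natural next step.

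## Appendix A: From Schedules to Orders

A *schedule* is a measurable map $\lambda$ from $[0,ET]$ to the probability vectors on $\{1,\dots,M\}$. Its *trajectory* solves
$$\dot w=-\sum_i\lambda_i(t)\nabla L^{(i)}(w).$$
Put $\Lambda_i(t)=\int_0^t\lambda_i$. The schedule is *balanced* if $\Lambda_i(eT)=eT/M$ for all $i$ and $e=1,\dots,E$.

**Lemma A.1.** *Let $\lambda$ be a balanced schedule whose trajectory $w(t)$ exists on $[0,ET]$, and let $\eta=T/(NM)$. There is an $N$-balanced order of $E$ blocks whose counts $C_i(n)$ after $n$ steps satisfy $|\eta C_i(n)-\Lambda_i(n\eta)|\le M\eta$. SGD with this order and $w_0=w(0)$ satisfies $\max_n\|w_n-w(n\eta)\|=O(\eta)$ as $N\to\infty$.*

*Proof.* For $r=1,\dots,EN$, give the $r$-th use of example $i$ the time stamp $\min\{t:\Lambda_i(t)=r\eta\}$. Sort all uses by their stamps, breaking ties arbitrarily. Since $\Lambda_i(eT)=eN\eta$, a stamp is at most $eT$ exactly when $r\le eN$. So the order is $N$-balanced.

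Let $t$ be the stamp of the $n$-th item. Then $0\le\Lambda_i(t)-\eta C_i(n)\le\eta$ for each $i$. Summing over $i$ gives $0\le t-n\eta\le M\eta$, and hence $0\le\Lambda_i(t)-\Lambda_i(n\eta)\le M\eta$. Therefore $e_n^i:=\eta C_i(n)-\Lambda_i(n\eta)$ satisfies $|e_n^i|\le M\eta$.

We now use the change of variables of Orvieto et al. (2022). Put $z_n=w_n+\sum_ie^i_n\nabla L^{(i)}(w_n)$. While the iterates stay within distance $1$ of the compact trajectory, we have $z_n-w_n=O(\eta)$, $w_{n+1}-w_n=O(\eta)$, and
$$z_{n+1}=z_n-\sum_i\big(\Lambda_i((n+1)\eta)-\Lambda_i(n\eta)\big)\nabla L^{(i)}(z_n)+O(\eta^2).$$
The points $w(n\eta)$ satisfy the same recursion, and $z_0=w(0)$. The discrete Gronwall inequality over at most $ET/\eta$ steps gives $z_n-w(n\eta)=O(\eta)$. For small $\eta$ the iterates thus never leave that neighborhood. ∎

## Appendix B: Proof of Theorem 2.3

**Preliminary considerations.** A *word* $B$ is a formal iterated bracket of indices, and $|B|$ is its length. Single indices are words of length one. For a family of fields $(X_j)$, we write $X_B$ for the corresponding bracket. The family is *generating* if the $X_B$ span the whole space at some point. Multiplying each field by a nowhere vanishing smooth function does not change this span at any point.

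We use three standard facts.

- **(F1)** A common zero set of analytic functions on a connected analytic manifold is either the whole manifold, or a closed set that is a countable union of connected analytic submanifolds of lower dimension (Łojasiewicz, 1965). If these all have codimension at least two, then removing the set leaves every connected open set connected.
- **(F2)** For analytic fields, the dimension of the span of the $X_B$ is constant along the integral curves of any constant linear combination of the $X_j$ (Nagano, 1966).
- **(F3)** Suppose that the $X_B$ span at every point of a connected open set. Then any two of its points are joined within the set by finitely many integral arcs of the fields $\pm X_j$. The total time along the arcs can be taken to tend to zero as one point tends to the other (Chow–Rashevskii; Agrachev et al., 2019, Ch. 3).

By (F1), a generating analytic family spans outside a closed null set.

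**Plan.** We prove part 1 by induction on the depth. When one output weight is much larger than the others, its neuron drives the lower layers, and the other parameters of the top layers merely record integrals along the motion. Lemma B.3 shows that these integrals can be controlled. For part 2, we show that one more input crosses every remaining wall.

### B.1 Some Useful Lemmata

**Lemma B.1.** *Let $h(x)=\tanh(Wx+b)\in\mathbb R^q$, where the rows $W_\ell$ are linearly independent over $\mathbb Q$. Let $G_\beta$ be finitely many analytic functions on $\mathbb R^q$, indexed by multi-indices. If $\sum_\beta x^\beta G_\beta(h(x))=0$ for all $x$, then every $G_\beta$ is zero.*

*Proof.* Choose $v$ outside countably many hyperplanes, so that the numbers $W_\ell v$ are linearly independent over $\mathbb Q$. Let $s_\ell$ be their signs, and put $t_\ell(x)=\exp(-2s_\ell(W_\ell x+b_\ell))$. Then $h_\ell=s_\ell(1-t_\ell)/(1+t_\ell)$.

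This formula is an analytic change of coordinates near $t=0$, so there we can expand $G_\beta=\sum_\alpha G_{\beta\alpha}t^\alpha$. Put $P_\alpha(x)=\sum_\beta G_{\beta\alpha}x^\beta$. For each $x$ and all large $\tau$,
$$\sum_\alpha P_\alpha(x+\tau v)\,t(x)^\alpha\exp\Big(-2\tau\sum_\ell\alpha_\ell|W_\ell v|\Big)=0 .$$
The exponential rates are distinct, and only finitely many lie below any bound. The polynomials have bounded degree. If some polynomial $\tau\mapsto P_\alpha(x+\tau v)$ were nonzero, the nonzero term with the smallest rate would dominate as $\tau\to\infty$. Hence $P_\alpha(x)=0$ for all $\alpha$ and $x$. So each $G_\beta$ vanishes on an open set, and thus everywhere. ∎

Call $w$ *non-degenerate* if the rows of each $W^l$ are linearly independent over $\mathbb Q$, no column of $W^2,\dots,W^{k-1}$ is zero, and no entry of $a$ is zero.

**Lemma B.2 (All inputs together).** *For any depth $k\ge2$ and any positive widths, the vectors $X_x(w)$, $x\in\mathbb R^d$, span $\mathbb R^D$ at every non-degenerate $w$.*

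*Proof.* We prove a stronger claim by induction on $k$. Let $P$ be a polynomial map and $\nu$ a direction in the parameters of layers $2,\dots,k$. If
$$P(x)^\top\nabla_{b^1}f_w(x)+\partial_\nu f_w(x)=0\quad\text{for all }x,\tag{2}$$
then $P=0$ and $\nu=0$. The lemma follows, since a vector orthogonal to every $X_x(w)$ gives such an identity with $P$ affine.

Write $f_w=\Phi(h^1)$, where $\Phi$ consists of layers $2,\dots,k$. Then $\partial f_w/\partial b^1_\ell=(1-(h^1_\ell)^2)\,\partial_\ell\Phi(h^1)$. Expand $P$ in monomials and apply Lemma B.1. Each vector coefficient $p$ of $P$ satisfies
$$\sum_\ell p_\ell(1-h_\ell^2)\,\partial_\ell\Phi(h)+\partial_{\tilde\nu}\Phi(h)=0\quad\text{for all }h,\tag{3}$$
with $\tilde\nu=\nu$ for the constant coefficient and $\tilde\nu=0$ for the others. It suffices to show that (3) forces $p=0$ and $\tilde\nu=0$.

If $k=2$, then (3) reads $\sum_\ell p_\ell a_\ell(1-h_\ell^2)+\tilde\nu_a^\top h+\tilde\nu_c=0$, and the claim follows from $a_\ell\ne0$.

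If $k>2$, then (3) is an identity of the form (2) for the network $\Phi$, with the polynomial
$$W^2\big(p_\ell(1-h_\ell^2)\big)_\ell+\tilde\nu_{W^2}h+\tilde\nu_{b^2}.$$
By induction, this polynomial vanishes, and so do the components of $\tilde\nu$ in layers $3,\dots,k$. The coefficient of $h_\ell^2$ is $-p_\ell$ times a column of $W^2$, so $p=0$. Then $\tilde\nu_{W^2}=0$ and $\tilde\nu_{b^2}=0$ as well. ∎

**Lemma B.3 (Controlling recorded integrals).** *For $j=1,\dots,m$, let $h_j(\vartheta)$ and $\psi_j(\vartheta)$ be analytic vector functions of $\vartheta\in\mathbb R^r$, where $r=0$ is allowed. Put $g_j=\omega^\top\bar h_j(\vartheta)$ and $Y_j=\nabla_{(\omega,\vartheta)}g_j$. Assume that*

1. *$h_1,\dots,h_m$ are distinct for some $\vartheta$;*
2. *for each $j$, the family $(Y_i)_{i\ne j}$ is generating;*
3. *the only constant vector $p$ with $p^\top\psi_j\equiv0$ for all $j$ is $p=0$.*

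*Then the following fields, in the variables $(\omega,\vartheta,z,I)$, are generating:*
$$\tanh'(g_j)\,Y_j+\tanh(g_j)\,\partial_z+\psi_j\cdot\partial_I,\qquad j=1,\dots,m.\tag{4}$$

*Proof.* Call $(\omega,\vartheta)$ the base variables and $(z,I)$ the vertical ones. Multiplying (4) by $\cosh^2g_j$ gives $\tilde Y_j=Y_j+A_j$, with vertical part
$$A_j=\big(\sinh g_j\cosh g_j,\ \ \psi_j\cosh^2g_j\big).$$
No coefficient depends on the vertical variables. Hence $\tilde Y_B=Y_B+A_B$, where $A_{[B,B']}=Y_BA_{B'}-Y_{B'}A_B$. The coefficients of every $Y_B$ are polynomials in $\omega$ that depend analytically on $\vartheta$.

Fix $j$. By assumption 2, there are words $B_1,B_2,\dots$ not containing $j$ such that the $Y_{B_e}$ form a basis at some point. Let $\Delta\not\equiv0$ be their determinant. Cramer's rule gives $\Delta Y_j=\sum_eC_eY_{B_e}$, where $\Delta$ and the $C_e$ are polynomial in $\omega$. Thus
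$$\rho_j:=\Delta\tilde Y_j-\sum_eC_e\tilde Y_{B_e}=\Delta A_j-\sum_eC_eA_{B_e}$$
is a vertical field.

The combinations of the $\tilde Y_B$ with analytic coefficients are closed under brackets. Also, $[\tilde Y_B,\rho]=Y_B\rho$ for any vertical field $\rho$ that depends only on the base. Therefore, at every point, the span of the $\tilde Y_B$ contains each $\rho_j$ and all its repeated derivatives along the $Y_B$.

Take a base point at which the $Y_B$ span. It remains to show that these vertical vectors span the vertical space there. Suppose that $(p_0,p)$ is orthogonal to all of them. Then all partial derivatives of $(p_0,p)^\top\rho_j$ vanish at that point. By analyticity,
$$(p_0,p)^\top\rho_j\equiv0\quad\text{for every }j.\tag{5}$$

Fix $j$, and fix $\vartheta$ in the dense set where the $h_i$ are distinct and $\Delta(\cdot,\vartheta)\not\equiv0$. We have
$$(p_0,p)^\top A_j=\tfrac14(p^\top\psi_j+p_0)\,e^{2g_j}+\tfrac14(p^\top\psi_j-p_0)\,e^{-2g_j}+\tfrac12\,p^\top\psi_j .$$
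On the other hand, each $A_{B_e}$ is a combination of $1$ and the $e^{\pm2g_i}$ with $i\ne j$, with coefficients polynomial in $\omega$.

The linear forms $0$ and $\pm2g_i$ in $\omega$ are pairwise distinct, because the $\bar h_i$ are distinct and have last coordinate $1$. Exponentials of distinct linear forms are linearly independent over the polynomials. So (5) gives $p^\top\psi_j(\vartheta)\pm p_0=0$ for both signs. Hence $p_0=0$, and $p^\top\psi_j\equiv0$ by continuity. Assumption 3 now gives $p=0$. ∎

### B.2 Proof of Part 1

We show by induction on $k\ge1$ that $m\ge d+k$ inputs in general position give a generating family. For $k=1$ the model is affine, and $X_j=\bar x_j$ already span.

**Depth two.** Write $f_w=c+\sum_{\ell=1}^qa_\ell\tanh(\omega_\ell^\top\bar x)$, and put $g_j=\omega^\top\bar x_j$. Then $X_j$ is $\partial_c$ plus one copy, for each neuron $(\omega_\ell,a_\ell)$, of the field
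$$V_j=a\tanh'(g_j)\,\bar x_j\cdot\partial_\omega+\tanh(g_j)\,\partial_a .$$
We compare it with
$$R_j=\tanh'(g_j)\,\bar x_j\cdot\partial_\omega+\tanh(g_j)\,\partial_z$$
on $\mathbb R^{d+2}$.

*Step 1: words of length at least two span.* Apply Lemma B.3 with $r=0$, $h_j=x_j$, and $\psi_j$ the $j$-th unit vector of $\mathbb R^m$. The brackets of the fields $R_j+\partial_{I_j}$ span at some point, whose $(\omega,z)$-part we call $\theta=(\omega^*,z^*)$. Only words of length one have an $I$-component, and these components are independent. So the $R_B(\theta)$ with $|B|\ge2$ span $\mathbb R^{d+2}$.

*Step 2: arbitrarily long words span.* By Step 1, we can write $R_j=H_j+G_j$, where $H_j(\theta)=0$ and $G_j$ is a constant linear combination of brackets of length at least two. Substitute this into a bracket $R_B$ and expand. The term containing only $H$'s vanishes at $\theta$, since a bracket of fields that vanish at a point vanishes there. Every other term is a combination of brackets longer than $B$. By induction, for every $s$ the $R_B(\theta)$ with $|B|\ge s$ span.

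We can therefore choose sets $\mathcal B_1,\dots,\mathcal B_q$ of $d+2$ words each, all of length at least two, with two properties:

- for each $\ell$, the vectors $R_B(\theta)$, $B\in\mathcal B_\ell$, form a basis;
- every word in $\mathcal B_{\ell+1}$ is longer than every word in $\mathcal B_\ell$.

*Step 3: separating the neurons.* Write $V_B=P_B\cdot\partial_\omega+Q_B\partial_a$. We claim that $P_B$ and $Q_B$ are polynomials in $a$, and that
$$(P_B,\ aQ_B)=a^{|B|}R_B+\text{terms of lower degree in }a.\tag{6}$$
This is clear for $|B|=1$. In a bracket of two such fields, the terms that differentiate in $\omega$ reproduce the bracket of the $R$'s at top degree, because the $R_B$ do not depend on $z$. The terms that differentiate in $a$ have degree smaller by at least two. This proves (6).

Set every $\omega_\ell=\omega^*$. Form the square matrix whose columns are the neuron components of the $X_B$ for $B\in\bigcup_\ell\mathcal B_\ell$, and multiply the row of $a_\ell$ by $a_\ell$. Its determinant is a polynomial in $a_1,\dots,a_q$. Expand it along the $q$ blocks of rows, and consider the monomial
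$$\prod_\ell a_\ell^{\sum_{B\in\mathcal B_\ell}|B|}.$$
By (6), the required power of $a_q$ arises only if neuron $q$ receives exactly the columns $\mathcal B_q$. The same then holds for neuron $q-1$, and so on. The coefficient of the monomial is thus
$$\pm\prod_\ell\det\big(R_B(\theta)\big)_{B\in\mathcal B_\ell}\ne0 .$$
So for some $a$, these brackets span all neuron directions. They have no $\partial_c$ component, and $X_1$ supplies the last direction.

**Depth $k\ge3$.** Let $\vartheta$ collect layers $1,\dots,k-2$, and let $h_j(\vartheta)$ be their output at $x_j$. Write
$$f_w(x_j)=c+\sum_{\ell=1}^qa_\ell\tanh(s_{\ell j}),\qquad s_{\ell j}=\omega_\ell^\top\bar h_j(\vartheta).$$
Then
$$X_j=\partial_c+\sum_\ell\tanh(s_{\ell j})\,\partial_{a_\ell}+\sum_\ell a_\ell\tanh'(s_{\ell j})\big(\bar h_j\cdot\partial_{\omega_\ell}+\nabla_\vartheta s_{\ell j}\cdot\partial_\vartheta\big).$$

Fix $\omega_2^*,\dots,\omega_q^*$ whose weight parts are linearly independent over $\mathbb Q$. For $\delta>0$, keep the coordinates $(\omega_1,\vartheta)$, and introduce $z$ and $I=(\kappa,(u_\ell,v_\ell)_{\ell\ge2})$ by
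$$a_1=\delta^{-2}+\delta^2z,\qquad c=\delta^2\kappa,\qquad a_\ell=\delta^{-1}+\delta^2u_\ell,\qquad\omega_\ell=\omega_\ell^*+\delta v_\ell\quad(\ell\ge2).$$
We have $\delta^2a_1\to1$ as $\delta\to0$. For $\ell\ge2$, we have $\delta a_\ell\to1$ and $\delta^2a_\ell\to0$. So in these coordinates, $\delta^2X_j$ converges to the field (4), locally uniformly with all derivatives. Here $g_j=\omega_1^\top\bar h_j$ and $\psi_j=\Psi(h_j)$, where
$$\Psi(h)=\Big(1,\ \big(\tanh(\omega_\ell^{*\top}\bar h),\ \tanh'(\omega_\ell^{*\top}\bar h)\,\bar h\big)_{\ell\ge2}\Big).$$

We check the three assumptions of Lemma B.3.

1. Choosing each weight matrix in turn to be injective on the finitely many points it receives makes the $h_j$ distinct.
2. The $g_j$ are the outputs of a network of depth $k-1$, and $m-1\ge d+k-1$. So the induction hypothesis applies to any $m-1$ of the inputs.
3. $\Psi(h)$ is the parameter gradient of a two-layer network at a non-degenerate point. Its components are therefore linearly independent analytic functions of $h$, by Lemma B.2. As the bias $b^{k-2}$ varies, $h_1(\vartheta)$ fills an open set. Hence $p^\top\psi_1\equiv0$ forces $p=0$.

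So some determinant of brackets of the limiting fields is nonzero at some point. It remains nonzero for small $\delta$, and the $X_j$ are generating. ∎

### B.3 Proof of Part 2

Adding inputs only shrinks $Z$, so we may take $m=d+k+1$. Fix the first $d+k$ inputs in general position, and let $Z_0\supset Z$ be their exceptional set. By part 1 and (F1), $Z_0$ is a countable union of connected analytic submanifolds of positive codimension.

Let $S$ be one of these with codimension one. We claim that there are $w\in S$ and $x$ such that $X_x(w)$ is not tangent to $S$.

If $S$ contains a non-degenerate point, this follows from Lemma B.2. Otherwise $S$ is covered by the countably many linear subspaces that define degeneracy. One of them meets $S$ in a set of positive measure, and so contains $S$ by analyticity. Since $d$ and all widths are at least two, the only hyperplanes among these subspaces are the sets $\{a_\ell=0\}$. So $S$ is open in one of them. The normal component of $X_x$ is then $h_\ell^{k-1}(x)$, which a small change of $b^{k-1}_\ell$ makes nonzero. This proves the claim.

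The normal component of $X_x(w)$ is analytic in $x$, so it is nonzero for almost every $x$. Thus almost every choice of the last input $x_m$ makes $X_m$ transversal to every such $S$ at some point.

For such a choice, $Z$ cannot contain $S$. If it did, then by (F2) it would contain the open set swept out by the flow of $X_m$ from $S$, whereas $Z$ is a null set. By (F1), $Z\cap S$ therefore has positive codimension in $S$. So $Z$ has codimension at least two.

Fubini's theorem finishes the proof. The set of good inputs is Borel, because the $(D-1)$-dimensional Hausdorff content of $Z$ within a closed ball is upper semicontinuous in the inputs. ∎

## Appendix C: Proof of Theorem 2.1

By Lemma A.1 with $E=1$, it suffices to find a balanced schedule on $[0,T]$ whose trajectory ends within $\epsilon/2$ of $w^*$. Identical examples can share their time equally. So each distinct input–label pair must receive total time $T$ times its frequency in the training set. Let $\pi_j$ be the frequency of the input $x_j$. Its two labels then have frequencies $\pi_j\,e(\mu_j)$, where
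$$e(y)=\Big(\frac{1+y}2,\ \frac{1-y}2\Big).$$

**Moving.** The set $U$ is open. It is also connected: shrinking $(a,c)$ to zero stays within $U$, and $\{a=0,\ c=0\}$ is connected. By Thm. 2.3 and (F1), $U\setminus Z$ is connected and has full measure in $U$. Let $w_0\in U\setminus Z$.

By (F3), any two points of $U\setminus Z$ are joined within this set by finitely many arcs of the fields $\pm X_j$. By (1), the negative gradient of the example $(x_j,\pm1)$ is a positive multiple of $\pm X_j$ on $U$. Each compact arc is therefore traversed in finite time by a schedule that uses a single example.

**Waiting.** At any $w\in U$, using the two labels of $x_j$ in the proportions $e(\hat y_w(x_j))$ gives zero velocity, again by (1). Choose $w^-,w^+\in U\setminus Z$ with
$$\hat y_{w^-}(x_j)<\mu_j<\hat y_{w^+}(x_j)\quad\text{for all }j.$$
Such points exist, because these open conditions are met by $a=0$ and a suitable $c$.

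**The clean examples.** A local minimizer of an analytic function is a Lyapunov stable equilibrium of its gradient flow (Absil and Kurdyka, 2006). So there is a $w'\in U\setminus Z$ such that the gradient flow of the clean loss from $w'$ stays within $\epsilon/2$ of $w^*$ for all time. If there are no clean examples, take any $w'\in U\setminus Z$ within $\epsilon/2$ of $w^*$.

**The schedule.** Fix a route $w_0\to w^-\to w^+\to w'$ as above. Let $\tau_j\in\mathbb R^2$ be the times for which it uses the two labels of $x_j$. These do not depend on $T$.

The vector $e(\mu_j)$ is a strictly positive combination of the independent vectors $e(\hat y_{w^-}(x_j))$ and $e(\hat y_{w^+}(x_j))$. So for all sufficiently large $T$, the unused time $T\pi_j\,e(\mu_j)-\tau_j$ is a non-negative combination of these two vectors, for every $j$. We spend it by waiting at $w^-$ and at $w^+$.

On reaching $w'$, every ambiguous example has received exactly its share. We finish by using the clean examples uniformly for their total share. The schedule is balanced, and its trajectory ends within $\epsilon/2$ of $w^*$. ∎

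**Proof of Corollary 2.2.** Choose the first $k-2$ layers to keep the distinct training and test inputs distinct. A hidden layer of $r$ tanh units can interpolate arbitrary values at $r$ distinct points (Pinkus, 1999, Thm. 5.1). So some $w^*$ takes the mean label at each training input and the prescribed value at each test input. This $w^*$ lies in $U$, minimizes $L$, and has zero clean loss. Apply Thm. 2.1 and continuity. ∎

## Appendix D: Proof of Theorem 3.1

**The exceptional set.** The map
$$(p,t)\mapsto\exp\Big(\sum_jt_jX_j\Big)p$$
on $\Gamma\times\mathbb R^m$ is a local diffeomorphism at $t=0$, because the $X_j$ form a basis of the normal space of $\Gamma$. By (F2), it sends $(\Gamma\cap Z)\times\mathbb R^m$ into $Z$ wherever it is defined. Hence $\dim(\Gamma\cap Z)+m\le D-2$, which is the first assertion.

By (F1), $\Gamma\cap Z$ is closed and nowhere dense in $\Gamma$, and it disconnects no connected open subset. We may therefore replace $\gamma$ by an arbitrarily close path in $\Gamma\setminus Z$ with the same starting point.

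**The schedules.** We keep the frequency $\pi_j$ of each input fixed, and use its labels in the proportions $e(v_j(t))$. By (1), the trajectory solves
$$\dot w=\sum_j\pi_j\big(v_j-\hat y_w(x_j)\big)X_j .$$
Let $r(w)=(\hat y_w(x_j)-\mu_j)_j$. Any solution of
$$\dot w=\sum_j\pi_j\alpha_j(t)X_j(w)\tag{7}$$
is realized by $v=\mu+r(w)+\alpha$, provided that $r(w)+\alpha$ is small. The schedule is balanced on $[0,T]$ exactly when
$$\int_0^T\big(r(w(t))+\alpha(t)\big)\,dt=0.\tag{8}$$

**Lemma D.1 (One block).** *Let $p\in\Gamma\setminus Z$ and $\delta>0$. There is a neighborhood $O$ of $p$ in $\Gamma$ such that any $w,w'\in O$ are joined by a solution of (7) on $[0,T]$ that satisfies (8), $\|w(t)-p\|\le\delta$ and $\|r(w(t))+\alpha(t)\|\le\delta$.*

*Proof.* Let $\delta'>0$. By (F3), if $O$ is small enough, then $w$ and $w'$ are joined through $p$ by arcs of total time at most $\delta'$. Stretch this route over $[0,T/2]$. Then $\alpha$, $w(t)-p$ and $r(w(t))$ are all $O(\delta')$. So this half of the block contributes some vector $\beta=O(\delta')$ to the integral in (8).

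On the second half, use a constant control $\alpha=\zeta$ for time $T/4$, and then $\alpha=-\zeta$ for time $T/4$. The trajectory retraces itself and ends exactly at $w'$. Its contribution to (8) is
$$\Theta_{w'}(\zeta)=2\int_0^{T/4}r\Big(\exp\Big(t\sum_j\pi_j\zeta_jX_j\Big)w'\Big)\,dt .$$
We have $\Theta_{w'}(0)=0$ and
$$D\Theta_{w'}(0)=\frac{T^2}{16}\,J\,K\,\operatorname{diag}(\pi).$$
Here $K=(X_i^\top X_j)_{ij}$, and $J$ is the positive diagonal matrix of the derivatives of $\hat y$ with respect to $f$, both evaluated at $w'$. This derivative is invertible on $\Gamma$.

By the inverse function theorem with the parameter $w'$ near $p$, for small $\delta'$ there is a $\zeta=O(\delta')$ with $\Theta_{w'}(\zeta)=-\beta$. Then (8) holds, and the two bounds follow by taking $\delta'$ small enough. ∎

**Proof of the main result.** Cover the compact path $\gamma$ by neighborhoods from Lemma D.1, each contained in the ball of radius $\delta$ around its center. For all large $E$, each arc $\gamma([e/E,(e+1)/E])$ lies in one of them. Join the endpoints of each arc by one block of the lemma.

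This gives a balanced schedule on $[0,ET]$ with $\|w(t)-\gamma(t/(ET))\|\le2\delta$. An example $i$ with input $x_j$ and label $y$ has weight
$$\lambda_i(t)=\frac1M\cdot\frac{1+y\,v_j(t)}{1+y\,\mu_j}.$$
Since $|v_j-\mu_j|\le\delta$, this weight is within $\epsilon$ of $1/M$ for small $\delta$.

Now apply Lemma A.1. Its bound on the iterates gives property 1 for small $\delta$ and large $N$. Its bound on the counts, used at both ends of a window, gives property 2. ∎
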